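\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}

\title{Doubly Exponentially Small Ignorance Regions for Linear Multi-Treatment Effects in Random Probit Factor Models with Light-Tailed Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $k$ treatments follow a Gaussian factor model, their causal effects are confined to a bounded ignorance region. Relative to the residual outcome standard deviation, the diameter of this region does not shrink as treatments are added. We ask how far this can be improved for binary treatments. We assume linear treatment effects, an arbitrary additive effect of a fixed number $m$ of continuous confounders, and a known factor model whose loadings are drawn independently from a bounded, compactly supported density. Under the logistic link, for a smooth confounder density, a region of the Gaussian form persists. Under the probit link, with confounder tails lighter than Gaussian, the worst-case width for every unit contrast lies between $\exp(-7^k)$ and $2\exp(-3^{k/(10m)})$, with probability tending to one over the loadings. Under the same conditions, order $\log\log n$ treatments are necessary and sufficient to estimate an effect from $n$ observations at the rate $n^{-1/2+o(1)}$. For exactly Gaussian confounders, and a loading density bounded below near zero, we prove a weaker upper bound, which is still smaller than $\exp(-k^C)$ for every $C$.
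\end{abstract}

\section{Introduction}

A confounder that acts on many treatments leaves a trace in their joint distribution, and \citet{wang2019} proposed using this trace to remove confounding bias. The trace does not identify causal effects in general \citep{damour2019}, but \citet{zheng2021} showed that it can bound them. In the linear Gaussian factor model they found the exact range of effects that are compatible with the data. With noise variance $\sigma_t^2$, residual outcome variance $\sigma^2$, and a loading matrix with top singular value $d_1$, the largest squared bias over unit contrasts is
\begin{equation}\label{eq:zheng}
\frac{\sigma^2}{\sigma_t^2}\cdot\frac{d_1^2}{d_1^2+\sigma_t^2}.
\end{equation}
For a given $\sigma$, adding treatments never reduces this quantity. Zheng et al.\ carry their analysis over to binary treatments through a Gaussian approximation to the conditional law of the confounders. Their main simulation is a genetic study with linear effects, in which $500$ treatments are obtained by thresholding a Gaussian factor model. This is a probit factor model. They leave open how to handle factor models whose conditional confounder law is not Gaussian.

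Other work sharpens the conclusions by bringing in more structure, such as null treatments or auxiliary variables \citep{miao2023}, a parametric binary outcome \citep{kong2022}, several outcomes \citep{kang2023}, or a categorical confounder \citep{imai2019,saha2026}. \citet{grimmer2020} study the outcome model that we use here, with constant effects and an unrestricted additive confounder term, and obtain consistency in the limit of infinitely many treatments. With finitely many binary treatments and a continuous confounder, the confounder cannot be recovered and the treatments cannot be complete for it. To our knowledge, the size of the resulting ignorance region has not been determined.

We show that its size depends drastically on the link function. For the logistic link, an elementary argument gives an ignorance region of the same form as in the Gaussian model. Our main result concerns the probit link, with random loadings and light-tailed confounders. There, with high probability, the ignorance region for linear effects is \emph{doubly exponentially} small in the number of treatments, in all directions at once. No effect is assumed to be null or small. We also prove a doubly exponential lower bound, so only the base of the inner exponential can be improved. For exactly Gaussian confounders we do not reach the doubly exponential rate, but we obtain a bound that decays faster than any exponential.

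Section~\ref{sec:prelim} defines the model and the ignorance region. Section~\ref{sec:logit} treats the logistic link, Section~\ref{sec:probit} gives the probit bounds, and Section~\ref{sec:est} draws the consequences for estimation. Proofs are in Appendix~\ref{sec:theory}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setup}

We observe treatments $T\in\{0,1\}^k$ and a scalar outcome $Y$, but not the confounder $U\in\mathbb R^m$. The dimension $m$ is fixed. Given $U$, the treatments are independent, with
\begin{equation}\label{eq:treat}
P(T_j=1\mid U)=p_j(U)=G(\beta_j^\top U).
\end{equation}
The link $G$ is either the logistic function or the normal distribution function $\Phi$. Let $B$ have rows $\beta_j^\top$, and let $\Lambda$ be the diagonal matrix with entries $E[p_j(1-p_j)]$. We write $|\cdot|_p$ for vector norms and $\|\cdot\|_p$ for $L^p$ norms.

\begin{assumption}[Linear effects]\label{a:lin}
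$U$ blocks all backdoor paths from $T$ to $Y$, SUTVA holds, $E Y^2<\infty$, and
\begin{equation}\label{eq:out}
Y=\tau^\top T+h(U)+\epsilon,\qquad E[\epsilon\mid T,U]=0,
\end{equation}
for an unknown vector $\tau$ and an unknown function $h$.
\end{assumption}

\begin{assumption}[Known factor model]\label{a:known}
The law of $(T,U)$ is known. The confounder has a density that is bounded away from zero on some ball.
\end{assumption}

\begin{assumption}[Random loadings]\label{a:load}
The entries of $\beta_1,\beta_2,\dots$ are independent draws from a bounded density with bounded support.
\end{assumption}

Under Assumption~\ref{a:lin}, the population average effect of treatment $t_1$ against $t_2$ is $\tau^\top(t_1-t_2)$. Assumption~\ref{a:known} plays the part of the latent identification assumption of \citet{zheng2021}. Since $h$ is arbitrary, it suffices to know the law up to an invertible transformation of $U$. Expectations are always taken with the loadings held fixed, while statements ``with probability tending to one'' refer to the draw of the loadings. Constants $C,c>0$ depend only on $m$, the loading density and the law of $U$, and may change between occurrences.

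\subsection{Partial Identification and the Ignorance Region}

Let $\sigma^2=E\Var(Y\mid T)$. A vector $b$ of spurious effects can be produced by confounding exactly when $b^\top T$ is the regression of some function of $U$ on the treatments. We therefore define
\[
\cE=\big\{b\in\mathbb R^k:\ E[h(U)\mid T]=b^\top T\text{ and }\|h(U)-b^\top T\|_2\le1\text{ for some }h\big\},\qquad
W(\delta)=\sup_{b\in\cE}\delta^\top b .
\]

\begin{proposition}\label{p:region}
Suppose Assumptions~\ref{a:lin} and~\ref{a:known} hold.
\begin{enumerate}
\item[(a)] If $\tau$ and $\tau'$ are compatible with the same law of $(T,Y)$, then $\tau-\tau'\in2\sigma\cE$.
\item[(b)] For each $b\in\cE$ and $s>0$, some law of $(T,Y)$ with $\sigma\le s$ is compatible with both $\tau=0$ and $\tau=sb$.
\item[(c)] Every $b\in\cE$ satisfies $b^\top\Lambda b\le1$.
\end{enumerate}
Proof: See Appendix~\ref{s:easy}.
\end{proposition}

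Thus, per unit of residual standard deviation, the worst-case width of the ignorance region for the contrast $\delta^\top\tau$ lies between $W(\delta)$ and $2W(\delta)$.

Our analysis is related to the literature on binary panel data with fixed effects. \citet{bonhomme2012} constructs moment conditions that are exactly free of a latent variable, and \citet{dhaene2023} construct approximate ones for models such as the probit. \citet{chernozhukov2013} bound the rate at which identified sets shrink with the length of the panel, and \citet{botosaru2026} find very narrow probit sets numerically. We borrow the idea of an approximate moment condition. In those models the target has fixed dimension, and the logistic link is the favorable case \citep{chamberlain2010}. Here every new treatment brings a new unknown effect, and the logistic link is the unfavorable case.

\section{Confounding Bias in the Logistic Factor Model}\label{sec:logit}

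We start with a benchmark, which shows that discreteness of the treatments and linearity of the effects do not by themselves improve on Equation~\ref{eq:zheng}. The proof is the integration by parts behind the inequality of \citet{vantrees1968} and the posterior linearity theorem of \citet{diaconis1979}.

\begin{proposition}\label{p:logit}
Let $G$ be logistic, and let $U$ have a continuously differentiable density with finite Fisher information matrix $I_U$. Then $Ba\in\cE$ whenever $a^\top(B^\top\Lambda B+I_U)a\le1$. Hence
\begin{equation}\label{eq:logit}
W(\delta)^2\ge\delta^\top B(B^\top\Lambda B+I_U)^{-1}B^\top\delta .
\end{equation}
Under Assumption~\ref{a:load}, $\sup_{b\in\cE}b^\top\Lambda b\to1$ almost surely as $k\to\infty$.\\
Proof: See Appendix~\ref{s:easy}.
\end{proposition}

In the linear Gaussian model with noise covariance $\Lambda$, the natural parameter has loadings $\Lambda^{-1}B$, and $I_U=I$. With these substitutions, the right side of Equation~\ref{eq:logit} becomes $|\Sigma_{u|t}^{-1/2}(\mu_{u|t_1}-\mu_{u|t_2})|_2^2$, the quantity in Theorem~1 of \citet{zheng2021}. So the analog of their bound cannot be improved under the logistic link. The trivial bound in Proposition~\ref{p:region}(c) is asymptotically attained.

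\section{Confounding Bias in the Probit Factor Model}\label{sec:probit}

From now on $G=\Phi$. Our sharpest results use a tail condition, which every bounded confounder satisfies.

\begin{assumption}[Light tails]\label{a:tail}
$E\exp(|U|_2^\alpha)<\infty$ for some $\alpha>2$.
\end{assumption}

\subsection{Approximate Instruments}

For any function $\phi$ of the treatments, Equation~\ref{eq:out} gives
\begin{equation}\label{eq:iv}
E[\phi Y]=\sum_{i=1}^k\tau_i\,E\Cov(\phi,T_i\mid U)+E\big[E(\phi\mid U)\,E(Y\mid U)\big].
\end{equation}
To recover $\tau_j$, we seek a function $\phi$ that covaries with $T_j$ alone and whose conditional mean given $U$ is almost zero.

\begin{proposition}\label{p:inst}
Suppose Assumptions~\ref{a:known}--\ref{a:tail} hold. Fix any $2\ell$ treatments, and put $N=3^{\lfloor\ell/(5m)\rfloor}$ and $\lambda=N^{1/2-1/\alpha}$. As $\ell\to\infty$, with probability $1-O(\ell^{-2})$, there is for each $j$ among them a function $\phi_j$ of these $2\ell$ treatments such that
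\begin{equation}\label{eq:inst}
E\Cov(\phi_j,T_i\mid U)=1\{i=j\}\ \text{ for all }i,\qquad
\|E(\phi_j\mid U)\|_2\le\lambda^{-N+o(N)},\qquad
\max|\phi_j|\le\lambda^{o(N)} .
\end{equation}
Proof: See Appendix~\ref{s:inst}.
\end{proposition}

The source of the rate is that functions of $\ell$ binary treatments form a space of dimension $2^\ell$. One can therefore cancel exponentially many Taylor coefficients of $E(\phi\mid U=u)$. This count is equally valid for the logistic link, where the conclusion is false. The difficulty is to show that the cancellation does not also destroy the covariances, in any direction.

We do this by bounding a large determinant from below. The $3$-adic valuations of the Taylor coefficients of $\Phi$ show that the determinant is a nonzero polynomial in the loadings. Its coefficients have small denominators, because $\sqrt{2\pi}(\Phi-1/2)$ is an $E$-function of the squared argument, up to a linear factor, in the sense of \citet{siegel1929}. Comparing an arithmetic lower bound on a determinant with an analytic upper bound is a device from transcendence theory; see the account of Laurent's interpolation determinants in \citet{waldschmidt2000}. The last step uses the nonlinearity of the probit log odds.

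\subsection{Bounds on the Causal Effects}

\begin{thm}\label{t:main}
Suppose Assumptions~\ref{a:lin}--\ref{a:tail} hold with the probit link. With probability tending to one as $k\to\infty$, every $\delta$ with $|\delta|_2=1$ satisfies
\[
\exp(-7^k)\ \le\ W(\delta)\ \le\ \exp\big(-3^{k/(10m)}\big).
\]
The lower bound does not require Assumption~\ref{a:tail}.\\
Proof: See Appendix~\ref{s:main}.
\end{thm}

So no contrast is point identified over the whole model, yet $\log\log(1/W(\delta))$ is of order $k$ for all of them. The effects are located by the observable quantities $E[\phi_jY]$, which take the place of the naive regression coefficients.

The genetic simulation of \citet{zheng2021} has a Gaussian confounder, which just fails Assumption~\ref{a:tail}. For that case we first use treatments with small loadings, for which the confounder has a small effective range. Their effects are nearly identified, and they then serve as proxies in the analysis of all other treatments.

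\begin{thm}\label{t:gauss}
Suppose Assumptions~\ref{a:lin}--\ref{a:load} hold with the probit link, $U\sim N(0,I_m)$, and the loading density is bounded away from zero near the origin. With probability tending to one as $k\to\infty$, every $\delta$ with $|\delta|_2=1$ satisfies
\[
\exp(-7^k)\ \le\ W(\delta)\ \le\ \exp\Big(-\exp\big\{c(\log k)^{(m+2)/(m+1)}\big\}\Big).
\]
For each fixed $C$, the upper bound is eventually smaller than $\exp(-k^C)$.\\
Proof: See Appendix~\ref{s:gauss}.
\end{thm}

In Theorem~\ref{t:gauss} the loadings need not be known in advance. Once $k\ge2m+1$, the tetrachoric correlations almost surely determine them up to rotation \citep{anderson1956}.

\section{The Number of Treatments Needed for Estimation}\label{sec:est}

A narrow ignorance region would say little about estimation if the functions that locate it had enormous variance. Equation~\ref{eq:inst} rules this out asymptotically, since the size of $\phi_j$ is a vanishing power of the reciprocal of its bias bound. Define the minimax error
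\[
\mathcal R(n,k)=\inf_{\hat\tau_1}\ \sup\ E|\hat\tau_1-\tau_1| .
\]
The estimator uses $n$ independent copies of $(T,Y)$ and the known law of $(T,U)$. The supremum is over all outcome models in Assumption~\ref{a:lin} with $EY^2\le1$.

\begin{thm}\label{t:est}
Suppose Assumptions~\ref{a:lin}--\ref{a:tail} hold with the probit link, and let $k=k(n)\ge1$. The following hold with probability tending to one as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $k\ge10m\log\log n$, then $\mathcal R(n,k)=n^{-1/2+o(1)}$.
\item[(b)] If $k\le\frac12\log\log n$, then $\mathcal R(n,k)\ge n^{-o(1)}$.
\end{enumerate}
Proof: See Appendix~\ref{s:estproof}.
\end{thm}

The estimator in part (a) uses at most $10m\log\log n$ treatments. It places no upper limit on $k$ and requires no sparsity of $\tau$.

\section{Discussion}

Logistic and probit models are often regarded as interchangeable. For linear effects of multiple treatments they are not: one retains an ignorance region of the kind found by \citet{zheng2021}, while the other, under our assumptions, nearly eliminates it. This is also a reason for caution, since the near identification rests on the exact form of the treatment model. It rests on linearity as well. If $\tau^\top T$ is replaced by an arbitrary function of $T$, as the general copula analysis of Zheng et al.\ allows, that function can absorb any $E[h(U)\mid T]$, and our bounds do not apply.

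Our results are asymptotic, and we make no claim about performance at realistic sample sizes. We have not treated intercepts in Equation~\ref{eq:treat}, or the cost of estimating the factor model. We also leave open the correct base of the inner exponential in Theorem~\ref{t:main}, and whether the doubly exponential upper bound holds for Gaussian confounders.

\appendix
\section{Theory}\label{sec:theory}

\subsection{Proof of Propositions~\ref{p:region} and~\ref{p:logit}}\label{s:easy}

\begin{proof}[Proof of Proposition~\ref{p:region}]
Part (c) follows from $\|h-b^\top T\|_2^2\ge E\Var(b^\top T\mid U)=b^\top\Lambda b$.

For (a), let $h,h'$ be the two confounder functions. Equality of the observed regressions gives $E[h'-h\mid T]=(\tau-\tau')^\top T$. Since $E[\epsilon\mid T,U]=0$, both $E\Var(h\mid T)$ and $E\Var(h'\mid T)$ are at most $\sigma^2$. Hence $\|h'-h-(\tau-\tau')^\top T\|_2\le2\sigma$. This proves (a) if $\sigma>0$. If $\sigma=0$, the inequality used for (c) gives $\tau=\tau'$.

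For (b), let $h$ correspond to $b$. The model $Y=sh(U)$ has $\tau=0$. The same observed law arises from $Y=sb^\top T+\epsilon$, where $\epsilon$ given $(T,U)$ is drawn from the law of $s(h(U)-b^\top T)$ given $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:logit}]
Let $f_U$ be the density of $U$, and take $h=a^\top(B^\top p-\nabla\log f_U)$. For the logistic link, $\nabla_u\log P(t\mid u)=B^\top(t-p(u))$. Therefore
\[
h(u)-(Ba)^\top t=-a^\top\nabla_u\log\{f_U(u)P(t\mid u)\}.
\]
The function $f_U(u)P(t\mid u)$ is integrable, and so is its gradient because $I_U$ is finite. The gradient thus integrates to zero, which gives $E[h\mid T]=(Ba)^\top T$. By conditional independence, $\|h-(Ba)^\top T\|_2^2=a^\top(B^\top\Lambda B+I_U)a$. Maximizing $\delta^\top Ba$ gives Equation~\ref{eq:logit}. Finally, $B^\top\Lambda B/k$ has a positive definite limit by the strong law, and the last claim follows with Proposition~\ref{p:region}(c).
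\end{proof}

\subsection{Taylor Coefficients in the Probit Model}

A \emph{block} is a set of $\ell$ treatments whose loading entries are independent, bounded by a constant, and have densities bounded by a constant. We label its members $1,\dots,\ell$ and take $\ell$ large. Define
\[
\vartheta(s)=\int_0^se^{-w^2/2}dw=\sum_{a\ge0}\frac{(-1)^as^{2a+1}}{2^aa!\,(2a+1)},\qquad
x_j(z)=\vartheta(\beta_j^\top z),\qquad
q_j=\frac{\pi/2-x_j^2}{\sqrt{2\pi}} .
\]
If $X_j=\sqrt{2\pi}(T_j-1/2)$, then $E[X_j\mid U]=x_j(U)$ and $\Cov(X_j,T_j\mid U)=q_j(U)$.

Every function of the treatments is $\psi(X)$ for a multi-affine polynomial $\psi$, that is, one of degree at most one in each variable. Let $\|\psi\|$ be the sum of the absolute values of its coefficients. Write $\bar\psi(z)=\psi(x(z))$ and $D_b\psi=\sum_jb_jq_j\overline{\partial_j\psi}$. Conditional independence gives
\begin{equation}\label{eq:dict}
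E[\psi(X)\mid U]=\bar\psi(U),\qquad\Cov(\psi(X),b^\top T\mid U)=D_b\psi(U).
\end{equation}
If $\psi$ has $O(\ell)$ variables and $|b|_\infty\le1$, then $\psi(X)$, $\bar\psi$ and $D_b\psi$ are bounded by $C^\ell\|\psi\|$ at real arguments. Applying Equation~\ref{eq:iv} to $Y=h-b^\top T$, for which $E[Y\mid T]=0$ and $\|Y\|_2\le1$, shows that
\begin{equation}\label{eq:dual}
|E\,D_b\psi|\le\|\bar\psi\|_2\qquad\text{for all }b\in\cE .
\end{equation}

Let $\cP_r$ be the space of real polynomials in $z\in\mathbb R^m$ of degree less than $r$, and let $J_r$ be Taylor truncation to $\cP_r$. For $P=\sum_aP_az^a$, put $\|P\|_*^2=\sum_a|a|!\,P_a^2$, where $|a|$ is the degree of $z^a$. If $\mathcal B$ is the ball in Assumption~\ref{a:known}, then
\begin{equation}\label{eq:leg}
\max_a|P_a|\le C^r\|P(U)1\{U\in\mathcal B\}\|_2\qquad(P\in\cP_r).
\end{equation}
To see this, expand $P$ in the orthonormal Legendre polynomials of a cube inside $\mathcal B$. At most $r^m$ of them occur, and their coefficients are at most $C^r$.

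\begin{lemma}\label{l:coef}
Consider the Taylor coefficients of degree $d$ of a product of at most $2\ell$ factors $x_j$ from a block, with repetition allowed.
\begin{enumerate}
\item[(a)] Their absolute values sum to at most $(C\ell)^{d/2}/\sqrt{d!}$.
\item[(b)] There is a positive integer $\nu_d\le\ell^{Cd}\sqrt{d!}$, depending only on $d$ and $\ell$, such that $\nu_d$ times each coefficient is an integer polynomial of degree at most $d$ in the loadings.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $d=0$ is trivial. For $s>0$, the series for $\vartheta(s)$ with all signs made positive is at most $se^{s^2/2}\le e^{s^2}$. So the sum in (a) is at most $e^{C\ell r^2}r^{-d}$ for every $r>0$. Take $r^2=d/\ell$ and use $d!\le d^d$.

For (b), each denominator has the form $\prod_j2^{a_j}a_j!(2a_j+1)$ with $\sum_j(2a_j+1)=d$. The product of the factorials divides $\lfloor d/2\rfloor!$. The $i$th largest of the numbers $2a_j+1$ is at most $d/i$. We may therefore take
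\[
\nu_d=2^d\lfloor d/2\rfloor!\prod_{i=1}^{2\ell}\operatorname{lcm}(1,\dots,\lfloor d/i\rfloor).
\]
The bound follows from $\lfloor d/2\rfloor!\le\sqrt{d!}$ and $\operatorname{lcm}(1,\dots,r)\le3^r$ \citep{hanson1972}.
\end{proof}

The same factor $\sqrt{d!}$ appears in both parts of Lemma~\ref{l:coef}. The next lemma uses this agreement.

\begin{lemma}\label{l:sing}
Let $M$ be an $n_0\times n_0$ matrix. Suppose each row has a degree $d$, and each entry of that row is zero or $\sqrt{d!}$ times a degree-$d$ Taylor coefficient of a product of distinct $x_j$ from a block. Let $S$ be the sum of the row degrees. If $\det M$ is not the zero polynomial in the loadings, then with probability $1-O(\ell^{-2})$, for every $\Xi>1$, the number of singular values of $M$ below $1/\Xi$ is at most
\[
(CS\log\ell+n_0\log n_0)/\log\Xi .
\]
\end{lemma}

\begin{proof}
We first show that a nonzero integer polynomial $\Delta$ of degree at most $S$ in $s$ loading entries satisfies
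\begin{equation}\label{eq:anti}
P(|\Delta|<\eta^S)\le Cs\eta\qquad(0<\eta<1).
\end{equation}
This is clear for $s=0$. Otherwise, let $\Delta$ have degree $d$ in the first variable, with leading coefficient $\Delta_1$. Then $\Delta_1$ is a nonzero integer polynomial of degree at most $S-d$ in the other variables. By induction, $|\Delta_1|\ge\eta^{S-d}$ except with probability $C(s-1)\eta$. This finishes the case $d=0$. For $d\ge1$, the set of reals on which a monic polynomial of degree $d$ has modulus at most $2\eta^d$ has length at most $4\eta$ \citep{polya1928}. Applying this to $\Delta/\Delta_1$, conditionally on the other variables, proves Equation~\ref{eq:anti}.

By Lemma~\ref{l:coef}(b), $\det M\cdot\prod_{\rm rows}\nu_d/\sqrt{d!}$ is such a polynomial, with $s=\ell m$. Taking $\eta=\ell^{-3}$ gives $|\det M|\ge\ell^{-CS}$ with the stated probability. Divide each row by the factor $(C\ell)^{d/2}\ge1$ of Lemma~\ref{l:coef}(a). This does not increase any singular value. The new matrix has entries bounded by one, so its singular values are at most $n_0$. Its determinant is still at least $\ell^{-CS}$ in modulus. If $\rho$ of its singular values are below $1/\Xi$, then $\ell^{-CS}\le\Xi^{-\rho}n_0^{n_0}$, as required.
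\end{proof}

To show that determinants are nonzero, we choose special loadings. Let $v$ extend the $3$-adic valuation to the algebraic numbers. The \emph{reduction} of a power series whose coefficients have $v\ge0$ is its image over the residue field, in which coefficients with $v>0$ become zero. Reduction respects sums and products.

\begin{lemma}\label{l:adic}
For each integer $i\ge0$ there are nonzero algebraic numbers $\xi_i,\zeta_i$ such that the coefficients of $\zeta_i\vartheta(\xi_is)$ have $v\ge0$ and its reduction is $s^{3^i}$.
\end{lemma}

\begin{proof}
Let $c_d$ be the coefficient of $s^d$ in $\vartheta$, where $d=2a+1$, and let $w=v(d)$. Then $a\equiv(3^w-1)/2$ modulo $3^w$, so the last $w$ ternary digits of $a$ equal one. The ternary digit sum $s_3(a)$ is thus at least $w$, with equality if $d=3^w$. Legendre's formula $v(a!)=(a-s_3(a))/2$ gives
\[
v(c_d)=-\frac{d-1}4+\frac{s_3(a)}2-w\ \ge\ \gamma(d):=-\frac{d-1}4-\frac{\log_3d}2,
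\]
with equality when $d$ is a power of three. Since $\gamma$ is strictly convex, there is a rational $\theta$ for which $\gamma(d)+\theta d$ has its unique minimum over the positive integers at $d=3^i$. Take $\xi_i=3^\theta$ and $\zeta_i=1/(c_{3^i}\xi_i^{3^i})$.
\end{proof}

Say that treatment $j$ has \emph{type} $(l,i)$ and \emph{level} $i$ if $\beta_j$ is $\xi_i$ times the $l$th coordinate vector. Then $\zeta_ix_j$ reduces to $z_l^{3^i}$.

\subsection{Prescribing Conditional Means and Covariances}

Set
\[
I=\lfloor\ell/(5m)\rfloor,\qquad N=3^I,\qquad N'=\lfloor N\ell^{-1/(m+1)}\rfloor,\qquad
\Xi=\exp\big(N\ell^{m/(m+1)}\log^2\ell\big).
\]
For multi-affine $\psi$ in the variables of a block, define
\[
L\psi=\Big(J_N\bar\psi;\ \big(J_{N'}\overline{\partial_j\psi}\big)_{m<j\le\ell}\Big)\in\cP_N\times\cP_{N'}^{\ell-m}.
\]
The target carries the Euclidean norm induced by $\|\cdot\|_*$. We write $(Q;0)$ for an element whose derivative slots all vanish. We write $[P]_i$ for the element with $P$ in derivative slot $i$ and zero everywhere else.

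\begin{lemma}\label{l:onto}
With probability $1-O(\ell^{-2})$, the target has a subspace $\cG$ of codimension at most $CN'^m/\log\ell$, with a linear map $R$ on $\cG$ such that $LRy=y$ and $\|Ry\|\le\Xi^2\|y\|_*$.
\end{lemma}

\begin{proof}
We first find loadings for which $L$ is onto. Give each type $(l,i)$ with $l\le m$ and $i<I$ to at least five treatments. Let treatment $l\le m$ have type $(l,0)$, and let the levels be nondecreasing in $j$. Multiplying each variable by its $\zeta_i$ rescales the rows and columns of $L$, so it does not change the rank. It now suffices to prove surjectivity over the residue field, where a variable of type $(l,i)$ is replaced by $z_l^{3^i}$.

For $j>m$ of type $(l,i)$, define a multi-affine polynomial $r_j$ as follows. If $i=0$, let $r_j=x_j-x_l$. If $i>0$, let $r_j=x_j-x_{j_1}x_{j_2}x_{j_3}$, using three distinct treatments of type $(l,i-1)$. In both cases $r_j$ vanishes after substitution and involves no index larger than $j$. It uses at most three treatments of any type.

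Let $|a|<N$. By the ternary expansions of the entries of $a$, the monomial $z^a$ is the image of a product $\mu_a$ of distinct variables, with at most two of each type. We can choose these variables outside $r_j$, so that $\mu_ar_j$ is multi-affine. For $|a|<N'$, the element $L(\mu_ar_j)$ has first component zero, has $z^a$ in slot $j$, and has zero in every later slot. By induction on $j$, the range contains every $[P]_j$. The polynomials $\mu_a$ then supply the first component. Hence $L$ is onto.

Some maximal square submatrix of $L$, in the monomial basis of the source and the $\|\cdot\|_*$-orthonormal monomial basis of the target, therefore satisfies Lemma~\ref{l:sing}. It has $n_0\le\ell N^m$ and $S\le N^{m+1}+\ell N'^{m+1}\le2N^{m+1}$. The number of its singular values below $1/\Xi$ is at most $CN^{m+1}\log\ell/\log\Xi\le CN'^m/\log\ell$. Let $\cG$ be the span of the other left singular vectors, and let $R$ be the inverse of the submatrix on $\cG$. Passing from the Euclidean coefficient norm to $\|\cdot\|$ costs a factor $\sqrt{n_0}\le\Xi$.
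\end{proof}

\begin{lemma}\label{l:curv}
With probability $1-O(\ell^{-2})$, for every $b\in\mathbb R^\ell$ with $|b|_\infty=1$ there is an index $i>m$ with the following property. If $P\in\cP_{N'/2}$ and $L\psi=[P]_i$, then $D_b\psi$ has a Taylor coefficient of degree less than $N'$ and modulus at least $\|P\|_*/\Xi$.
\end{lemma}

\begin{proof}
\emph{1) The loadings are nondegenerate.} For $i>m$, write $\beta_i=\sum_{l\le m}a_l\beta_l$. Cramer's rule gives $a_l=\Delta_l/\Delta_0$, where $\Delta_0=\det(\beta_1,\dots,\beta_m)$. The expressions $\Delta_0$, $\Delta_l$ and $\Delta_0^2-\sum_{l\ge1}\Delta_l^2$ are nonzero integer polynomials of degree at most $2m$. Apply Equation~\ref{eq:anti} with $\eta=\ell^{-3}$ and take a union bound over $i$. With the stated probability, for all $i$,
\[
|\Delta_0|\ge\ell^{-C},\qquad\ell^{-C}\le|a_l|\le\ell^C,\qquad\Big|1-\sum_la_l^2\Big|\ge\ell^{-C}.
\]
Given $b$, choose $i>m$ so that one of $b_1,\dots,b_m,b_i$ has modulus one.

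\emph{2) $D_b\psi$ is a multiple of $P$ to order $N'$.} We have $q_j=\chi(\beta_j^\top z)\vartheta'(\beta_j^\top z)$, where
\[
\chi(s)=\frac{\Phi(s)\Phi(-s)}{\Phi'(s)}=\chi(0)\big\{1+\chi_2s^2+O(s^4)\big\},\qquad\chi_2=\frac12-\frac2\pi\ne0 .
\]
The function $\chi$ is even and entire. Put $y_j=\vartheta'(\beta_j^\top z)\overline{\partial_j\psi}$, and let $\equiv$ denote equality of the Taylor coefficients of degree less than $N'$. The chain rule gives $\sum_jy_j\beta_j=\nabla\bar\psi\equiv0$. Since $y_j\equiv0$ for $j>m$ with $j\ne i$, we get $y_l\equiv-a_ly_i$ for $l\le m$. Hence $D_b\psi\equiv\omega P$, where
\[
\omega(z)=\vartheta'(\beta_i^\top z)\Big\{b_i\chi(\beta_i^\top z)-\sum_{l\le m}a_lb_l\chi(\beta_l^\top z)\Big\}.
\]

\emph{3) The multiplier is not small.} Express the term in braces in the coordinates $w_l=\beta_l^\top z$. Its constant coefficient is $\chi(0)u_0$ and its coefficient of $w_l^2$ is $\chi(0)\chi_2u_l$, where
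\[
u_0=b_i-\sum_la_lb_l,\qquad u_l=a_l(a_lb_i-b_l).
\]
These satisfy $u_0-\sum_{l\ge1}u_l=b_i(1-\sum_la_l^2)$ and $b_l=a_lb_i-u_l/a_l$. So one of $u_0,\dots,u_m$ has modulus at least $\ell^{-C}$. Changing back to $z$ and multiplying by $\vartheta'(\beta_i^\top z)$ are maps on Taylor polynomials of degree two whose inverses have norm at most $\ell^C$. Thus $J_3\omega$ has a coefficient of modulus at least $\ell^{-C}$. Also, $\omega$ is even and its absolute Taylor coefficients sum to at most $\ell^C$.

\emph{4) The product is not small.} Assume $P\ne0$. Put $\varrho=N^{-m-2}$, $P_{\max}=\max_a|P_a|$ and $H=\max_a|P_a|\varrho^{|a|}\ge\varrho^{N'/2}P_{\max}$. By Cauchy's estimate, the closed complex polydisc of radius $\varrho$ about zero contains a point $z^*$ with $|P(z^*)|\ge H$. On this polydisc, $|\nabla P|_1\le N^{m+1}H/\varrho$. Let $s=\varrho N^{-m-1}/4=\varrho^2N/4$. The polydisc of radius $s$ about $(1-s/\varrho)z^*$ lies inside the first one and within distance $2s$ of $z^*$ in each coordinate. So $|P|\ge H/2$ on it.

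By Cauchy's estimate again, the smaller polydisc contains a point $z_0$ with $|J_3\omega(z_0)|\ge cs^2\ell^{-C}$. Moreover $|\omega(z_0)-J_3\omega(z_0)|\le\ell^C\varrho^4$. Since $N$ grows exponentially in $\ell$, it follows that $|\omega(z_0)|\ge2\varrho^4$, and so
\[
|\omega(z_0)P(z_0)|\ge\varrho^{4+N'/2}P_{\max}.
\]
The terms of $\omega P$ of degree at least $N'$ contribute at most $\varrho^{N'}\ell^CN^mP_{\max}$ at $z_0$, which is less than half of this. Some coefficient of lower degree therefore has modulus at least $N^{-CN'}P_{\max}$. Finally, $\|P\|_*\le N^{CN'}P_{\max}$, and $N^{CN'}\le\Xi$ because $\log N\le\ell$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:inst}}\label{s:inst}

Replacing $U$ by $Z=\kappa U$ and $\beta_j$ by $\beta_j/\kappa$ does not change the model. We prove a version that allows this rescaling, since Theorem~\ref{t:gauss} needs it. Functions of $z$ are now evaluated at $Z$.

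\begin{lemma}\label{l:inst}
Suppose Assumption~\ref{a:known} holds, $\log\lambda\ge\ell^{(m+1)/(m+2)}$, $1/\lambda\le\kappa\le1$, and
\begin{equation}\label{eq:mom}
\big\||Z|_\infty^d\big\|_4\le(C/\lambda)^d\sqrt{d!}\qquad\text{for all }d\ge N .
\end{equation}
Let $A,A'$ be disjoint blocks, in terms of the loadings on $Z$, for which the conclusions of Lemmas~\ref{l:onto} and~\ref{l:curv} hold. Then for every $j\in A\cup A'$, some function $\phi_j$ of the treatments in $A\cup A'$ satisfies Equation~\ref{eq:inst}.
\end{lemma}

\begin{proof}
Write $\lesssim$ for an inequality up to a factor $\lambda^{o(N)}$, uniformly in $b$ below. The quantities $\Xi$, $\ell^{CN}$ and $\lambda^{N'}$ are all $\lambda^{o(N)}$.

Let $\psi$ be multi-affine on one block, and let $F$ be $\bar\psi$ or $D_b\psi$ with $|b|_\infty\le1$. Then $F$ is a linear combination of products of at most $\ell+1$ factors $x_j$, with absolute coefficient sum at most $C\ell\|\psi\|$. Lemma~\ref{l:coef}(a) and Equation~\ref{eq:mom} give
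\begin{equation}\label{eq:tail}
\|J_NF\|_*\lesssim\|\psi\|,\qquad
\|F-J_NF\|_4\le C\ell\|\psi\|\sum_{d\ge N}(C\sqrt\ell/\lambda)^d\lesssim\lambda^{-N}\|\psi\| .
\end{equation}

Fix $b\in\mathbb R^{A\cup A'}$ with $|b|_\infty=1$. By symmetry, assume the maximum is attained in $A$. Take $i\in A$ from Lemma~\ref{l:curv}. Let $(\cG,R)$ and $(\cG',R')$ be given by Lemma~\ref{l:onto} for the two blocks. Choose $P\in\cP_{N'/2}$ with $\|P\|_*=1$ such that
\[
[P]_i\in\cG\qquad\text{and}\qquad\big(J_ND_b(R[P]_i);0\big)\in\cG' .
\]
This is possible because these are at most $CN'^m/\log\ell$ homogeneous linear conditions, while $\dim\cP_{N'/2}\ge cN'^m$. Put
\[
\psi=R[P]_i,\qquad Q=J_ND_b\psi,\qquad\psi'=R'(Q;0).
\]
Then $\|\psi\|\lesssim1$, so $\|Q\|_*\lesssim1$ and $\|\psi'\|\lesssim1$. By Equation~\ref{eq:tail}, each of $\bar\psi$, $D_b\psi-Q$ and $\bar\psi'-Q$ has $L^2$ norm $\lesssim\lambda^{-N}$. In particular $\|Q\|_2\lesssim1$.

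By Lemma~\ref{l:curv}, the polynomial $u\mapsto Q(\kappa u)$ has a coefficient of modulus at least $\lambda^{-N'}/\Xi$. Equation~\ref{eq:leg} gives $\|Q\|_2\gtrsim1$. The product $\Psi=\psi\psi'$ is multi-affine because the blocks are disjoint. It satisfies $\|\Psi\|\lesssim1$, $\|\bar\Psi\|_2\lesssim\lambda^{-N}$ and
\[
E\,D_b\Psi=E[\bar\psi'D_b\psi]+E[\bar\psi D_b\psi']\ge\|Q\|_2^2-\lambda^{-N+o(N)}\gtrsim1 .
\]

After rescaling $\Psi$, we conclude that for some $K=\lambda^{o(N)}$ the compact convex set
\[
\Big\{\big(E[q_j\overline{\partial_j\Psi}]\big)_{j\in A\cup A'}:\ \Psi\text{ multi-affine on }A\cup A',\ \|\Psi\|\le K,\ \|\bar\Psi\|_2\le K\lambda^{-N}\Big\}
\]
has support function at least $|b|_\infty$ at every $b$. By the separation theorem, it contains each coordinate vector. Let $\Psi_j$ yield the $j$th one, and set $\phi_j=\Psi_j(X)$. Equation~\ref{eq:dict} gives Equation~\ref{eq:inst}. The covariances with treatments outside $A\cup A'$ vanish by conditional independence.
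\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:inst}]
Split the $2\ell$ treatments into two blocks and take $\kappa=1$. Assumption~\ref{a:tail} gives $\||U|_\infty^d\|_4\le C^dd^{d/\alpha}$. Since $\sqrt{d!}\ge(d/e)^{d/2}$, Equation~\ref{eq:mom} holds with $\lambda=N^{1/2-1/\alpha}$. Also $\log\lambda\ge c\ell$, so Lemma~\ref{l:inst} applies for large $\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}\label{s:main}

\begin{proof}
\emph{1) Upper bound.} Apply Proposition~\ref{p:inst} with $\ell=\lfloor k/2\rfloor$, once to the first $2\ell$ treatments and once to the last $2\ell$. By Equations~\ref{eq:inst}--\ref{eq:dual}, every $b\in\cE$ has $|b|_\infty\le\lambda^{-N+o(N)}$. Since $\lambda\to\infty$, for large $k$ we get $|b|_2\le e^{-3N}$. It remains to note that $3N\ge3^{k/(10m)}$.

\emph{2) Lower bound.} Treat all $k$ treatments as one block. If treatment $j$ has type $(1,j-1)$, the $2^k$ products of distinct rescaled $x_j$ reduce to distinct powers of $z_1$, all of degree less than $3^k$. So the map $\psi\mapsto J_{3^k}\bar\psi$ has a $2^k\times2^k$ minor that is a nonzero polynomial in the loadings. Apply Lemma~\ref{l:sing} with $\ell=k$, $S\le6^k$ and threshold $e^{-K}$, where $K=k6^k$. For large $k$, with probability $1-O(k^{-2})$, no singular value is below this threshold.

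On this event, let $\|\psi\|=1$. Then $\bar\psi$ has a Taylor coefficient of degree less than $3^k$ and modulus at least $e^{-K}2^{-k}/\sqrt{(3^k)!}\ge e^{-2K}$. Equation~\ref{eq:leg} gives $\|J_K\bar\psi(U)1\{U\in\mathcal B\}\|_2\ge C^{-K}$. On $\mathcal B$, Lemma~\ref{l:coef}(a) gives
\[
|\bar\psi-J_K\bar\psi|\le\sum_{d\ge K}(Ck)^{d/2}/\sqrt{d!}\le K^{-K/4},
\]
which is negligible in comparison. Hence $\|\bar\psi\|_2\ge C^{-K}$. Since $\|\psi(X)\|_2\le C^k$, every function $\phi$ of $T$ satisfies
\[
\|E(\phi\mid U)\|_2\ge\varepsilon\|\phi\|_2,\qquad\varepsilon=\exp(-Ck6^k).
\]
The adjoint map $h\mapsto E[h\mid T]$ is therefore onto, with a right inverse of norm at most $1/\varepsilon$. For large $k$ we have $\sqrt k\exp(-7^k)\le\varepsilon$, so
\begin{equation}\label{eq:low}
|b|_2\le\exp(-7^k)\quad\Longrightarrow\quad E[h\mid T]=b^\top T\ \text{ for some $h$ with }\|h\|_2\le1 .
\end{equation}
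Such a $b$ lies in $\cE$, because $\|h-E[h\mid T]\|_2\le\|h\|_2$. No tail condition was used.
\end{proof}

\subsection{Proof of Theorem~\ref{t:gauss}}\label{s:gauss}

\begin{proof}
The lower bound is part of Theorem~\ref{t:main}. For the upper bound we use Gaussian hypercontractivity: a polynomial $P$ of degree at most $d$ in Gaussian variables has $\|P\|_p\le(p-1)^{d/2}\|P\|_2$ for $p\ge2$ \citep[Chapter~5]{janson1997}.

\emph{1) Treatments with small loadings.} Put $\lambda=k^{1/(2m)}$, $\ell=\lfloor(\log\lambda)^{(m+2)/(m+1)}\rfloor$ and $Z=U/\lambda$. Equation~\ref{eq:mom} holds by the Gaussian moment formula. Each treatment has $|\beta_j|_\infty\le1/\lambda$ with probability at least $ck^{-1/2}$, so with probability tending to one at least $2\ell$ treatments do. Condition on which ones they are. The entries of their rescaled loadings $\lambda\beta_j$ are independent, lie in $[-1,1]$, and have densities bounded by a constant. The first $2\ell$ of them thus form two blocks $A,A'$. With probability tending to one Lemma~\ref{l:inst} applies, and Equation~\ref{eq:dual} gives
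\begin{equation}\label{eq:weak}
|b_i|\lesssim\lambda^{-N}\qquad(b\in\cE,\ i\in A\cup A').
\end{equation}
The rest of the argument is deterministic and uniform over $j\notin A\cup A'$. Below, $\beta_j$ denotes the original loading on $U$.

\emph{2) Approximating $x_j$.} Let $\xi$ be a standard normal variable independent of $U$. Then
\[
x_j=\sqrt{\pi/2}\,E[\operatorname{sign}(\beta_j^\top U+\xi)\mid U].
\]
By Mehler's formula, its Hermite component of degree $d$ has $L^2$ norm at most $C\varrho^d$, where $\varrho<1$ is a constant upper bound on $|\beta_j|_2/\sqrt{1+|\beta_j|_2^2}$. Fix $p>2$ with $\varrho\sqrt{p-1}<1$. The Hermite truncation $\Pi\in\cP_{N/8}$ then satisfies $\|\Pi\|_2\le C$ and $\|x_j-\Pi\|_p\le Ce^{-c_1N}$ for a constant $c_1>0$.

\emph{3) Choosing a weight.} Let $\eta\in(0,1/8)$ be a small constant. Choose $Q\in\cP_{\eta N}$ with $\|Q\|_2=1$ such that $(Q;0)$ lies in both $\cG$ and $\cG'$, and $(\Pi Q;0)\in\cG$. These are $o(N^m)$ homogeneous linear conditions, so $Q$ exists. We claim that for large $N$, with $C$ independent of $\eta$,
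\begin{equation}\label{eq:weight}
\|(x_j-\Pi)Q^2\|_2\le C^{\eta N}e^{-c_1N},\qquad E[q_jQ^2]\ge C^{-\eta N}.
\end{equation}
The first bound follows from H\"older's inequality and hypercontractivity. For the second, $EQ^4\le9^{\eta N}$ and the Paley--Zygmund inequality give $P(Q^2\ge1/2)\ge9^{-\eta N}/4$. For a suitable $C$, the event $|\beta_j^\top U|>C\sqrt{\eta N}$ has probability at most $9^{-\eta N}/8$. Outside this event, $q_j\ge c\exp\{-(\beta_j^\top U)^2\}\ge C^{-\eta N}$.

\emph{4) The test function.} Let $\mathrm{He}_r$ be the monic Hermite polynomial. If $r=d+2i$, the squared coefficient of $s^d$ in $\mathrm{He}_r(s)/\sqrt{r!}$ is $r!/(d!\,i!\,2^i)^2\le3^r/d!$. Expanding in products of Hermite polynomials, and using $|a|!\le m^{|a|}\prod_la_l!$, we get $\|P\|_*\le C^N\lambda^{N/4}\|P(Z)\|_2$ for $P\in\cP_{N/4}$. Hypercontractivity also gives $\|Q\|_4,\|\Pi Q\|_4\le C^N$. Hence
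\[
\psi_1=R(Q;0),\qquad\psi_2=R(\Pi Q;0),\qquad\psi_3=R'(Q;0)
\]
all have norm $\lesssim\lambda^{N/4}$. By Equation~\ref{eq:tail}, the functions $\bar\psi_1-Q$, $\bar\psi_2-\Pi Q$ and $\bar\psi_3-Q$ have $L^4$ norm $\lesssim\lambda^{-3N/4}$. The multi-affine polynomial $\Psi=(x_j\psi_1-\psi_2)\psi_3$ therefore satisfies $\|\Psi\|\lesssim\lambda^{N/2}$ and
\[
\|\bar\Psi\|_2\le\|(x_j-\Pi)Q^2\|_2+\lambda^{-N/2},\qquad
E[q_j\overline{\partial_j\Psi}]\ge E[q_jQ^2]-\lambda^{-N/2}.
\]
Apply Equation~\ref{eq:dual} to $\Psi$. By Equation~\ref{eq:weak}, the terms of $E\,D_b\Psi$ from $A\cup A'$ total $\lesssim\lambda^{-N/2}$ in modulus. Since $\lambda\to\infty$, Equation~\ref{eq:weight} yields $|b_j|\le C^{\eta N}e^{-c_1N}$. For small enough $\eta$ this is at most $e^{-c_1N/2}$.

So every $b\in\cE$ has $|b|_2\le\sqrt k\,e^{-c_1N/2}$. The result follows from $\log N\ge c(\log k)^{(m+2)/(m+1)}$.
\end{proof}

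\subsection{Proof of Theorem~\ref{t:est}}\label{s:estproof}

\begin{proof}
(a) Let $N=3^I$ be the smallest power of three with $\lambda^N\ge n$, where $\lambda=N^{1/2-1/\alpha}$, and put $\ell=5mI$. Then $\lambda^N\le n^C$, and $N\le\log n$ for large $n$. Hence $2\ell\le10m\log\log n\le k$. Apply Proposition~\ref{p:inst} to the first $2\ell$ treatments, and let $\hat\tau_1$ be the sample mean of $\phi_1(T)Y$. By Equation~\ref{eq:iv} and $EY^2\le1$, its bias is at most $\lambda^{-N+o(N)}\le n^{-1+o(1)}$. Its standard deviation is at most $\max|\phi_1|/\sqrt n\le n^{-1/2+o(1)}$.

For the reverse inequality, take $Y=\tau_1T_1+\epsilon$ with independent $\epsilon\sim N(0,1/2)$ and $\tau_1\in\{0,1/(2\sqrt n)\}$. The two sample laws have Kullback--Leibler divergence at most $1/4$. Le Cam's two-point bound gives $\mathcal R(n,k)\ge c/\sqrt n$.

(b) Let $k_0=\lfloor\frac12\log\log n\rfloor\ge k$ and $\varepsilon_0=\exp(-7^{k_0})$. Since $\log7<2$, we have $\varepsilon_0=n^{-o(1)}$. Apply Equation~\ref{eq:low} to the first $k_0$ loadings. With probability tending to one, there is $h$ with $\|h\|_2\le1$ and $E[h\mid T_1,\dots,T_{k_0}]=\varepsilon_0T_1$. Then also $E[h\mid T_1,\dots,T_k]=\varepsilon_0T_1$. The construction in the proof of Proposition~\ref{p:region}(b) gives two models with the same observed law and $EY^2\le1$, one with $\tau_1=0$ and one with $\tau_1=\varepsilon_0$. Hence $\mathcal R(n,k)\ge\varepsilon_0/2$.
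\end{proof}

\end{document}
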